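# Learning Infinite-horizon Average-reward Linear MDPs: A Short Analysis of FOPO

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the FOPO algorithm of Wei, Jafarnia-Jahromi, Luo and Jain (2021) has regret $\widetilde O(\mathrm{sp}(v^*)\sqrt{d^3T})$ in average-reward linear MDPs. The algorithm, its parameters, the assumptions and the logarithmic factor are unchanged. The proof reads the regret of an epoch from one coordinate of the algorithm's fixed-point residual, evaluated on that epoch's own data. A single concentration lemma, derived from Hoeffding's lemma and Markov's inequality, then suffices. The same proof saves a factor $\sqrt d$ when the algorithm searches a smaller parameter set.

## 1 Introduction

Linear function approximation allows a reinforcement learner to compete with the best policy at a cost independent of the number of states. In the average-reward setting, the first such result for linear MDPs without a mixing condition is Theorem 3 of Wei et al. (2021). Their algorithm, Fixed-point OPtimization with Optimism (FOPO), has regret $\widetilde O(\mathrm{sp}(v^*)\sqrt{d^3T})$ over $T$ steps with $d$ features, where $\mathrm{sp}(v^*)$ is the span of the optimal bias function. This is the theorem we reprove. We do not treat the two other algorithms of that paper.

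The original analysis expands the difference between the learned and optimal weights, bounds it at every step, and sums the bounds with the elliptical potential lemma. It needs three probabilistic results:

- a self-normalized tail bound, for optimism;
- a uniform version of that bound with a covering estimate, for the learned weights;
- Azuma's inequality, to pass from expected to observed transitions.

Our analysis treats a whole epoch at once. FOPO chooses parameters with a small fixed-point residual on the *past* data. Since one feature is constant, the same residual on the data of the *coming epoch* bounds that epoch's realized regret, deterministically (Lemma 3). The two residuals estimate the same vector, so a triangle inequality compares them.

This removes the stepwise expansion, the elliptical potential lemma and the final martingale term. The one probabilistic statement that remains (Lemma 2) also gives optimism, and we prove it directly. We keep the optimism principle and the count of determinant doublings from the original. Table 1 compares the proofs.

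**Table 1.** Analyses giving $\sqrt T$ regret under Assumptions 1 and 2, with $H=2+\mathrm{sp}(v^*)$.

| Analysis | Regret, $\widetilde O(\cdot)$ | Main ingredients besides optimism |
|---|---|---|
| FOPO (Wei et al., 2021) | $H\sqrt{d^3T}$ | self-normalized bound, its uniform version, covering, elliptical potential, Azuma, doubling |
| LOOP (He et al., 2024) | $\sqrt{H^3d^3T}$ | covering, generalized eluder coefficient, transferability, switching bound |
| Hong et al. (2025); Hong and Tewari (2025) | $H\sqrt{d^3T}$ | discounted approximation, clipped value iteration, covering, sum of elliptical bonuses |
| FOPO (Theorem 5 below) | $H\sqrt{d^3T}$ | Hoeffding's lemma, a volume ratio, doubling |
| FOPO on a smaller set (Corollary 6 below) | $Hd\sqrt T$ | the same proof |

**Related work.** He et al. (2024) extend FOPO to general function classes. Their transferability condition also carries an error bound from old data to new data, and is the closest precedent we know for our comparison of residuals. Hong et al. (2025) and Hong and Tewari (2025) match FOPO's rate by value iteration, the latter in time independent of the number of states. Their additional machinery buys computational efficiency, which we do not address.

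The techniques in our concentration lemma are borrowed. The scalar exponential inequality is standard for least squares (see Russo and Van Roy, 2013). Averaging it over a parameter is the method of mixtures, which also underlies the self-normalized bound of Abbasi-Yadkori et al. (2011). Comparing a convex set with a shrunken copy of itself is the argument of Blum and Kalai (1999), applied to confidence sequences by Lee et al. (2024). Here it does the work of a covering argument, for the weight and the test direction together.

The residual we study is an average-reward form of the least-squares temporal-difference equation of Bradtke and Barto (1996). Bounding the range of the candidate value functions, as in Corollary 6, follows the finite-horizon work of Zanette et al. (2020).

## 2 Preliminaries

The MDP has a Borel state space $\mathcal X$, a finite action set $\mathcal A$, a reward function $r:\mathcal X\times\mathcal A\to[-1,1]$ and a transition kernel $p$. The learner knows neither $r$ nor $p$. The first state $x_1$ is arbitrary. At step $t=1,\dots,T$ the learner picks $a_t$, receives $r_t=r(x_t,a_t)$, and moves to $x_{t+1}\sim p(\cdot\mid x_t,a_t)$.

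**Assumption 1 (Bellman optimality equation).** Some number $J^*$ and bounded measurable functions $v^*,q^*$ satisfy, for all $x,a$,
$$
J^*+q^*(x,a)=r(x,a)+\mathbb E_{x'\sim p(\cdot\mid x,a)}[v^*(x')],\qquad v^*(x)=\max_a q^*(x,a).
$$

The number $J^*$ is the optimal average reward, and the regret is $\mathrm{Reg}_T=\sum_{t=1}^T(J^*-r_t)$. The equation gives $-1+\inf v^*\le J^*+v^*(x)\le 1+\sup v^*$ for every $x$, so $|J^*|\le1$.

Let $\mathrm{sp}(v^*)=\sup v^*-\inf v^*$. After shifting $v^*$ and $q^*$ by a common constant, we have $\|v^*\|_\infty\le\frac12\mathrm{sp}(v^*)$. As in Wei et al. (2021), the learner is given the span.

Throughout, $T\ge2$, $\delta\in(0,1)$, and
$$
H=2+\mathrm{sp}(v^*),\qquad L=\log(T/\delta).
$$
We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_M=\sqrt{z^\top Mz}$, $\mathbf I$ for the identity matrix and $e_1$ for the first basis vector. An *interval* is a nonempty set of consecutive steps in $\{1,\dots,T\}$.

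## 3 Optimism-based Algorithms

The second assumption describes the features.

**Assumption 2 (Linear MDP).** For a known map $\Phi:\mathcal X\times\mathcal A\to\mathbb R^d$, an unknown vector $\theta$ and unknown measures $\mu=(\mu_1,\dots,\mu_d)$,
$$
r(x,a)=\Phi(x,a)^\top\theta,\qquad p(\cdot\mid x,a)=\Phi(x,a)^\top\mu(\cdot).
$$
The normalization is $\|\Phi(x,a)\|\le\sqrt2$, $\ e_1^\top\Phi(x,a)=1$, $\ \|\theta\|\le\sqrt d$ and $\|\mu(\mathcal X)\|\le\sqrt d$.

The constant coordinate is part of the original assumption. We use the last condition only through its consequence $\|\int f\,d\mu\|\le\sqrt d\,\|f\|_\infty$. If signed measures are allowed, the condition is to be read as this inequality, which is also how the original proof uses it.

Put $\phi_t=\Phi(x_t,a_t)$ and $v_w(x)=\max_a\Phi(x,a)^\top w$. The Bellman backup of a pair $(w,J)$ has weight vector
$$
G(w,J)=\theta-Je_1+\int v_w\,d\mu,
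$$
in the sense that
$$
\Phi(x,a)^\top G(w,J)=r(x,a)-J+\mathbb E_{x'\sim p(\cdot\mid x,a)}[v_w(x')].\tag{1}
$$

The following observation is from Wei et al. (2021). It is proved, like all our lemmas, in the appendices.

**Lemma 1.** There is a vector $w^*$ with $G(w^*,J^*)=w^*$, $\ \|w^*\|\le H\sqrt d$ and $\sup_{x,a}|\Phi(x,a)^\top w^*|\le H$.

### 3.1 Fixed-point OPtimization with Optimism (FOPO)

The data of any interval $I$ give a ridge estimate of $G$:
$$
\Lambda_I=\mathbf I+\sum_{t\in I}\phi_t\phi_t^\top,\qquad
\widehat G_I(w,J)=\Lambda_I^{-1}\sum_{t\in I}\phi_t\big(r_t-J+v_w(x_{t+1})\big).
$$
We measure the *residual* of $(w,J)$ on $I$ by
$$
\rho_I(w,J)=\big\|w-\widehat G_I(w,J)\big\|_{\Lambda_I}.
$$
Abbreviate $\Lambda_t=\Lambda_{[1,t-1]}$, with $\Lambda_1=\mathbf I$.

> **Algorithm 1: FOPO (Wei et al., 2021)**
>
> **Parameters:** $\mathcal W=\{w:\|w\|\le H\sqrt d\}$ and $\beta=20Hd\sqrt L$.
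>
> **Initialize:** $s=1$ and any $w\in\mathcal W$.
>
> For $t=1,\dots,T$:
>
> 1. If $\det\Lambda_t\ge2\det\Lambda_s$, set $s=t$ and choose $(w,J)\in\mathcal W\times\mathbb R$ to maximize $J$ subject to $\rho_{[1,t-1]}(w,J)\le\beta$.
> 2. Play $a_t\in\arg\max_a\Phi(x_t,a)^\top w$, and observe $r_t$ and $x_{t+1}$.

The original analysis writes the constraint as $w=\widehat G_{[1,t-1]}(w,J)+b$ with $\|b\|_{\Lambda_t}\le\beta$. We have only eliminated $b$. At $t=1$ nothing constrains $J$, so we allow any initial weight. If a later program is infeasible, the learner keeps its weight.

The analysis uses only the following properties of the parameters.

> **(P)** The set $\mathcal W$ is compact and convex, has nonempty interior, and contains $w^*$. For some $B\ge2$, every $w\in\mathcal W$ satisfies $\sup_{x,a}|\Phi(x,a)^\top w|\le B$ and $\|w\|\le B\sqrt d$. The radius is $\beta=10\sqrt2\,B\sqrt{dL}$.

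By Lemma 1, FOPO's parameters satisfy (P) with $B=H\sqrt{2d}$. We assume (P) from now on.

Our only probabilistic lemma says that the estimate is accurate on every interval.

**Lemma 2.** Let $T\ge90$. With probability at least $1-\delta$, for all intervals $I$, all $w\in\mathcal W$ and all $J\in\mathbb R$,
$$
\big\|\widehat G_I(w,J)-G(w,J)\big\|_{\Lambda_I}\le\beta/2+|J|.
$$

The next lemma connects residuals with rewards. It holds on every trajectory.

**Lemma 3.** For every interval $I$ and every pair $(w,J)$,
$$
\Big|\sum_{t\in I}\big(J-r_t+\phi_t^\top w-v_w(x_{t+1})\big)\Big|\le\sqrt{2|I|}\;\rho_I(w,J)+\|w\|.
$$

If the learner is greedy with respect to $w$ throughout $I$, then $\phi_t^\top w=v_w(x_t)$ and the value terms telescope. The sum is then $\sum_{t\in I}(J-r_t)$, up to $2B$. This dominates the regret on $I$ whenever $J\ge J^*$.

**Lemma 4.** On the event of Lemma 2, every program in Algorithm 1 has a maximizer, and every maximizer satisfies $J\ge J^*$ and $|J|\le2\beta$.

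Call the steps from one update until just before the next, or until $T$, an *epoch*. The doubling rule keeps the covariance matrix of an epoch below four times that of its past. Lemma 2 then turns a residual of at most $\beta$ on the past into a residual of $O(\beta)$ on the epoch. By Lemma 3, an epoch of length $n$ costs $O(\beta\sqrt n)$, and there are $O(d\log T)$ epochs. This gives the theorem.

**Theorem 5.** Under Assumptions 1 and 2, Algorithm 1 with any parameters satisfying (P) has, with probability at least $1-\delta$,
$$
\mathrm{Reg}_T\le2+14\beta\sqrt{dT\log_2(2T)}.
$$
In particular, FOPO has
$$
\mathrm{Reg}_T=O\Big(\big(2+\mathrm{sp}(v^*)\big)\log(T/\delta)\sqrt{d^3T}\Big).
$$

This is Theorem 3 of Wei et al. (2021), with failure probability $\delta$ in place of $3\delta$. Their statement abbreviates $2+\mathrm{sp}(v^*)$ to $\mathrm{sp}(v^*)$ inside the $O(\cdot)$. Their proof carries the former factor through $\beta$.

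### 3.2 FOPO with a Range Constraint

The Euclidean ball allows values of order $H\sqrt d$, although those of $w^*$ are at most $H$. By Lemma 1, the smaller set
$$
\mathcal W'=\Big\{w:\ \|w\|\le H\sqrt d,\ \ \sup_{x,a}|\Phi(x,a)^\top w|\le H\Big\}
$$
still contains $w^*$. It is compact and convex, and it contains the ball of radius $H/\sqrt2$. Theorem 5 therefore applies with $B=H$.

**Corollary 6.** Under Assumptions 1 and 2, Algorithm 1 with parameter set $\mathcal W'$ and $\beta=10H\sqrt{2dL}$ has $\mathrm{Reg}_T=O\big(Hd\sqrt T\log(T/\delta)\big)$ with probability at least $1-\delta$.

## 4 Conclusions and Open Problems

FOPO's regret bound follows from evaluating one residual on two intervals, the past and the current epoch. With a range constraint, the bound agrees in $d$ and $T$, up to logarithms, with the lower bound $\Omega(d\sqrt{\mathrm{sp}(v^*)T})$ (Wu et al., 2022; Chae et al., 2025). Our argument does not close the gap in the span. It also leaves open whether an efficient algorithm can attain the rate of Corollary 6.

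## A Concentration on Intervals

We use Hoeffding's lemma in the following form: if $\xi$ has mean zero and takes values in a real interval of length $2$, then $\mathbb E e^{y\xi}\le e^{y^2/2}$ for every real $y$.

In both appendices, let $\gamma=B\sqrt{dL}$. For $T\ge90$, property (P) gives
$$
\max\{1,\ B,\ B\sqrt d,\ \|w\|\}\le\gamma\le\beta/14\qquad(w\in\mathcal W).\tag{2}
$$

**Proof of Lemma 2.** Let $\mathcal F_t$ be the history up to and including $(x_t,a_t)$. Define
$$
\xi_t(w)=\frac{v_w(x_{t+1})-\mathbb E_{x'\sim p(\cdot\mid x_t,a_t)}[v_w(x')]}{B},\qquad S_I(w)=\sum_{t\in I}\phi_t\,\xi_t(w).
$$
By (1), the regression target $r_t-J+v_w(x_{t+1})$ equals $\phi_t^\top G(w,J)+B\xi_t(w)$. Hence
$$
\widehat G_I(w,J)-G(w,J)=\Lambda_I^{-1}\big(BS_I(w)-G(w,J)\big).
$$
We have $\Lambda_I\succeq\mathbf I$ and $\|G(w,J)\|\le\sqrt d+|J|+B\sqrt d\le2\gamma+|J|$. It therefore suffices to show that
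$$
\|S_I(w)\|^2_{\Lambda_I^{-1}}\le22\,dL\qquad\text{for all }I\text{ and all }w\in\mathcal W,\tag{3}
$$
since the error is then at most $5\gamma+2\gamma+|J|\le\beta/2+|J|$.

*A bound on average.* On the convex body $\mathcal K=\{u:\|u\|\le3T\}\times\mathcal W\subset\mathbb R^{2d}$, put
$$
F_I(u,w)=\sum_{t\in I}h\big(\phi_t^\top u,\ \xi_t(w)\big),\qquad h(y,\xi)=y\xi-\tfrac12y^2.
$$
Fix $I$ and $(u,w)$. Given $\mathcal F_t$, the number $\phi_t^\top u$ is determined, and $\xi_t(w)$ has mean zero and a range of length at most $2$. Applying Hoeffding's lemma one step at a time gives $\mathbb E e^{F_I(u,w)}\le1$.

Average this over $\mathcal K$ and sum over the at most $T^2$ intervals. By Markov's inequality, with probability at least $1-\delta$,
$$
\frac1{\mathrm{vol}(\mathcal K)}\int_{\mathcal K}e^{F_I}\le\frac{T^2}{\delta}\qquad\text{for every }I.\tag{4}
$$
The rest of the proof is deterministic.

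*A bound at every point.* Take $(u,w)\in\mathcal K$ and $\varepsilon=T^{-4}$. The set $\mathcal K'=(1-\varepsilon)(u,w)+\varepsilon\mathcal K$ lies in $\mathcal K$ and has volume $\varepsilon^{2d}\,\mathrm{vol}(\mathcal K)$.

On $\mathcal K$, the arguments of $h$ satisfy $|y|\le5T$ and $|\xi|\le2$. On that rectangle, $|\partial_yh|\le5T+2$ and $|\partial_\xi h|\le5T$. Moving from $(u,w)$ to a point of $\mathcal K'$ changes $\phi_t^\top u$ by at most $10T\varepsilon$. It changes $v_w$ by at most $2B\varepsilon$ uniformly, and so changes $\xi_t(w)$ by at most $4\varepsilon$. Thus $F_I$ changes by at most
$$
T\big((5T+2)\cdot10T\varepsilon+5T\cdot4\varepsilon\big)\le90T^3\varepsilon\le1.
$$
Restricting the integral in (4) to $\mathcal K'$ gives $\varepsilon^{2d}e^{F_I(u,w)-1}\le T^2/\delta$. So, everywhere on $\mathcal K$,
$$
F_I(u,w)\le1+8d\log T+\log(T^2/\delta)\le11\,dL.
$$

*Choice of direction.* Take $u=\Lambda_I^{-1}S_I(w)$. This is allowed because $\|u\|\le\|S_I(w)\|\le2\sqrt2\,T\le 3T$. Then
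$$
11\,dL\ge F_I(u,w)=u^\top S_I(w)-\tfrac12u^\top(\Lambda_I-\mathbf I)u\ge\tfrac12\|S_I(w)\|^2_{\Lambda_I^{-1}},
$$
which is (3). ∎

## B Omitted Analysis in Section 3

**Proof of Lemma 1.** Set $w^*=\theta-J^*e_1+\int v^*d\mu$. The two assumptions give $\Phi(x,a)^\top w^*=q^*(x,a)$. Hence $v_{w^*}=v^*$ and $G(w^*,J^*)=w^*$. Finally, $\|w^*\|\le\sqrt d+1+\sqrt d\,\|v^*\|_\infty\le H\sqrt d$ and $|q^*|\le2+\|v^*\|_\infty\le H$. ∎

**Proof of Lemma 3.** By the definitions,
$$
\Lambda_I\big(w-\widehat G_I(w,J)\big)=w+\sum_{t\in I}\phi_t\big(J-r_t+\phi_t^\top w-v_w(x_{t+1})\big).
$$
Take first coordinates and use $e_1^\top\phi_t=1$. The right side becomes $e_1^\top w$ plus the sum in the lemma. By Cauchy–Schwarz, the left side is at most $\|e_1\|_{\Lambda_I}\,\rho_I(w,J)$ in absolute value, and $\|e_1\|_{\Lambda_I}^2=1+|I|\le2|I|$. ∎

**Proof of Lemma 4.** Consider an update at time $s\ge2$, and let $P=[1,s-1]$. Lemmas 1 and 2 give $\rho_P(w^*,J^*)\le\beta/2+1\le\beta$, so $(w^*,J^*)$ is feasible.

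For any feasible pair, apply Lemma 3 on $P$ and divide by $|P|\ge1$. Together with (2), this gives
$$
|J|\le1+2B+\sqrt2\,\beta+\|w\|\le\sqrt2\,\beta+4\gamma\le2\beta.
$$
The feasible set is thus nonempty and bounded, and it is closed because $\rho_P$ is continuous. A maximizer exists, and its value is at least $J^*$. ∎

**Proof of Theorem 5.** If $T<90$, then $\mathrm{Reg}_T\le2T\le19\sqrt T$. The claim follows because $\beta\ge20\sqrt{2\log2}>19$. So let $T\ge90$, and work on the event of Lemma 2.

The first step costs at most $2$. Since $\det\Lambda_2=1+\|\phi_1\|^2\ge2$, there is an update at time $2$, and the epochs partition $[2,T]$. Fix an epoch $I=[s,m]$, its past $P=[1,s-1]$, and the pair $(w,J)$ chosen at time $s$. Lemma 2 holds for all intervals and pairs simultaneously, so it applies to these random ones.

*Comparing the matrices.* No update occurs at times $s+1,\dots,m$, so $\det\Lambda_m<2\det\Lambda_s$. The eigenvalues of $\Lambda_s^{-1/2}\Lambda_m\Lambda_s^{-1/2}$ are at least $1$ and have product less than $2$. Hence $\Lambda_m\preceq2\Lambda_s$, and
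$$
\Lambda_I=\mathbf I+(\Lambda_m-\Lambda_s)+\phi_m\phi_m^\top\preceq\Lambda_s+3\mathbf I\preceq4\Lambda_s=4\Lambda_P.
$$

*Comparing the residuals.* We omit the argument $(w,J)$. The constraint gives $\rho_P\le\beta$. By Lemmas 2 and 4, both estimation errors below are at most $\frac52\beta$. Therefore
$$
\begin{aligned}
\rho_I&\le\|w-G\|_{\Lambda_I}+\|G-\widehat G_I\|_{\Lambda_I}\\
&\le2\big(\rho_P+\|\widehat G_P-G\|_{\Lambda_P}\big)+\|G-\widehat G_I\|_{\Lambda_I}\le\tfrac{19}2\beta.
\end{aligned}
$$

*The regret of the epoch.* For $t\in I$, greediness gives $\phi_t^\top w=v_w(x_t)$. Using $J^*\le J$, then Lemma 3, then (2),
$$
\begin{aligned}
\sum_{t\in I}(J^*-r_t)
&\le\sqrt{2|I|}\,\rho_I+\|w\|+v_w(x_{m+1})-v_w(x_s)\\
&\le\tfrac{19}{2}\beta\sqrt{2|I|}+3\gamma\le14\beta\sqrt{|I|}.
\end{aligned}
$$

*Summing over epochs.* Let $K$ be the number of epochs. Each update at least doubles the determinant, and $\Lambda_T\preceq2T\,\mathbf I$. Thus $2^K\le\det\Lambda_T\le(2T)^d$. The epoch lengths sum to less than $T$, so Cauchy–Schwarz gives
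$$
\mathrm{Reg}_T\le2+14\beta\sqrt{KT}\le2+14\beta\sqrt{dT\log_2(2T)}.
$$
For FOPO, substitute $\beta=20Hd\sqrt L$ and use $\log_2(2T)\le3L$. ∎
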